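# An Exact Criterion for Plan Verification in C\*-RASP

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarrof et al. (2026) introduced C\*-RASP to predict when transformers generalize to longer inputs and larger vocabularies at once. They showed that plan verification lies in this class for delete-free and for well-formed domains, and that it lies outside for some other domains. We classify every STRIPS domain. Over all initial states and object sets, verification is in C\*-RASP[Pos] if and only if the domain is *resolvable*, a decidable linear-algebraic property of finitely many finite graphs. The classification extends to conditional effects whose conditions are static or concern only the objects of the affected proposition. It yields a one-action domain that is verifiable over every fixed set of objects, but not when the set grows. Two undecidability results delimit the classification: no algorithm decides verifiability under arbitrary conditional effects, or for STRIPS with restricted initial states.

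## 1. Introduction

To check a plan, a model must follow a changing world through a long sequence of actions. Whether a transformer trained on short plans can do this on long ones depends on the planning domain. Programs in C-RASP (Yang & Chiang, 2024) give a way to study this dependence, since they come with a length generalization guarantee in an idealized learning model (Huang et al., 2025). Sarrof et al. (2026) extended the language and the guarantee to growing vocabularies, so that test instances may contain more objects than training instances.

Their main planning result, Theorem 3.6, places delete-free and well-formed domains in the extended language C\*-RASP[Pos]. It also exhibits domains outside it, which encode FlipFlop or PARITY over a fixed set of objects. It gives no verdict on an arbitrary domain. Yang et al. (2026b) have since characterized the regular languages in C-RASP. Their theorem concerns one finite automaton, whereas a planning domain describes infinitely many, and a single program must handle all of them.

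We give a necessary and sufficient condition for such a program to exist (Table 1). The condition follows a few objects through a plan and treats all others as anonymous. When it holds, one program tracks all tuples of objects in parallel. When it fails, a supply of fresh objects defeats every program. This lower bound needs the infinite alphabet, since it applies to a domain that is verifiable over each fixed object set.

| Domains | Initial states | Sarrof et al. (2026) | This paper |
|---|---|---|---|
| STRIPS | all | two sufficient conditions, a counterexample | exact, decidable criterion |
| Confined conditional effects | all | a counterexample | exact, decidable criterion |
| STRIPS | restricted | two sufficient conditions | strictly more general sufficient condition; undecidable |
| Arbitrary conditional effects | all | a counterexample | undecidable, even without deletes |

*Table 1. Membership of plan verification in C\*-RASP[Pos] over a variable universe.*

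## 2. Background & Task Definition

### 2.1. Planning

We use the formalism of Sarrof et al. (2026). A domain \(\mathcal D\) has finitely many predicates and action schemas. A schema has a precondition and a list of effects guarded by mutually exclusive, exhaustive conditions. Preconditions, conditions and effects are sets of literals over the schema's arguments.

Substituting objects, not necessarily distinct, turns predicates into *atoms* and schemas into *actions*. We write \(\mathrm{obj}(q)\) and \(\mathrm{obj}(a)\) for their sets of objects. An atom \(q\) is *over* \(Y\) if \(\mathrm{obj}(q)\subseteq Y\). A state is a set of atoms. If \(S\) satisfies the precondition of \(a\), then \(\mathrm{succ}(S,a)\) results from applying the triggered deletes and then the triggered adds. A plan \(\pi\) is *valid* for an initial state \(I\) and a set \(G\) of goal literals if it is executable from \(I\) and ends in a state satisfying \(G\).

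We use two features of the formalism repeatedly.

- **(F1)** An action \(a\) reads and changes only atoms over \(\mathrm{obj}(a)\).
- **(F2)** Applicability is a conjunction of requirements on single atoms.

### 2.2. Planning Subclasses & the Verification Task

A predicate is *static* if it appears in no effect, and *fluent* otherwise.

**STRIPS** domains have unconditional effects. Such a domain is **delete-free** if it has no negative effects. It is **well-formed** if every effect changes its atom whenever the action is applied in a reachable state.

A domain is **confined** if, for each action \(a\) and atom \(q\), the value of \(q\) in \(\mathrm{succ}(S,a)\) is determined by the static atoms of \(S\) and the atoms of \(S\) over \(\mathrm{obj}(q)\). Every STRIPS domain is confined. So are the conditional-effect domains Heavy Grippers and propositional Lights Out of Sarrof et al.

An input is a string \(\$\,I\,@\,\pi\,@\,G\,@\). Each atom, action or literal is written as a name followed by its objects, and negated predicates have their own names. The lists \(I\) and \(G\) may come in any order. The language \(L_{\mathcal D}\) consists of all inputs with a valid plan, and \(L_{\mathcal D,O}\) is its restriction to a fixed finite object set \(O\).

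A *family* \(\mathcal I\) is a set of pairs \((O,I)\), representing the instances of interest. We call \(\mathcal D\) *verifiable on* \(\mathcal I\) if one C\*-RASP[Pos] program decides validity for all \((O,I)\in\mathcal I\) and all plans and goals over \(O\). The *full family* contains all pairs. Programs can check the input format, so verifiability on the full family means that \(L_{\mathcal D}\) is in C\*-RASP[Pos].

### 2.3. C\*-RASP

Tokens come from a finite alphabet \(\Sigma\) or from the set \(\mathbb N\) of objects. Let \(\mathrm{tok}(i)\) be the token at position \(i\). A program is a list of Boolean and integer operations evaluated at every position. It may use symbol tests \(Q_\sigma(i)\) for \(\sigma\in\Sigma\), Boolean connectives, constants, sums, differences, conditionals, comparisons, and the counts
\[
\#[j\le i]\,P(j),\qquad \#[j\le i,\ j=i-\delta]\,P(j),\qquad \#[j\le i,\ \chi(i,j)]\,P(j).
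\]
Here the *filter* \(P\) is an earlier Boolean operation. We call the second count a *shift*. The *match predicate* \(\chi\) is a conjunction of tests \(\mathrm{tok}(j-\delta)=\mathrm{tok}(i-\delta')+\tau\), with constants \(\delta,\delta'\ge0\) and \(\tau\in\mathbb Z\). A test fails unless both tokens are objects. The verdict is the last operation at the last position. Over a finite alphabet, programs without matches belong to C-RASP[Pos].

The operation table of Sarrof et al. prints the match count without a filter. Their verification programs do use filters, for example to restrict \(j\) to the initial state, and we follow their programs. In their translation to transformers, a filter is one more test in the attention score. Our inexpressibility proofs hold under either reading.

## 3. Theoretical Results

### 3.1. Resolvable Domains

Labelled graphs are finite and deterministic, and \(v\cdot\gamma\) denotes the target of the \(\gamma\)-edge at \(v\). A *component* is a strongly connected component with its internal edges. Our first definition is a graph form of the decision procedure of Yang et al. (2026b).

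**Definition 3.1 (Resolvable graph).** Let \(H\) be a component with an equivalence relation \(\sim\). A *\(\sim\)-potential* is a map \(\varphi:H\to\mathbb Z\) whose increment \(\varphi(v\cdot\gamma)-\varphi(v)\) along edges of \(H\) depends only on \(\gamma\) and the class of \(v\). Start with a single class, and repeatedly split the classes according to the values of all current potentials. Write \(\approx\) for the limit. A graph is *resolvable* if \(\approx\) is equality on each of its components.

Each round solves a linear system, so \(\approx\) is computable in polynomial time. Every \(\approx\)-potential is constant on \(\approx\)-classes. A simple obstruction is a *merge*: if \(v\cdot\gamma=v'\cdot\gamma\) within \(H\), then no round separates \(v\) from \(v'\).

Shifts let a program see recent labels. We account for this with the construction behind the delay theorem (Straubing, 1985; Tilson, 1987).

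**Definition 3.2 (Padded graph).** Let \(T\) be the finite semigroup of partial maps that nonempty label words induce on a graph \(\mathcal G\). The graph \(\widehat{\mathcal G}\) has the vertices \((v,e)\) with \(e\in T\) and \(v\cdot e=v\). For \(g\in T\), it has an edge labelled \((e,g,e')\) from \((v,e)\) to \((v\cdot g,e')\) whenever both are vertices.

We now attach graphs to a confined domain. Fix \(k\ge0\) named objects \(X=\{1,\dots,k\}\). A *\(k\)-step* is a pair \((S,a)\), where:

- \(a\) is an action on \(X\) and on wildcards \(*_1,*_2,\dots\), numbered by first appearance;
- \(S\) is a set of atoms over \(X\cup\mathrm{obj}(a)\) in which \(a\) is applicable.

There are finitely many \(k\)-steps. A step is *full* if \(X\subseteq\mathrm{obj}(a)\). It *occurs* in \(\mathcal I\) if it arises, by restriction and renaming, from a reachable state, an applicable action and \(k\) distinct objects. In the full family every step occurs.

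The *core* of \(S\) consists of its fluent atoms \(q\) with \(\mathrm{obj}(q)=X\). Its *context* consists of its other atoms over \(X\). The *label* of a full step records \(a\), the context of \(S\) and the static atoms of \(S\). By confinement, the label determines the next context, and the label and core together determine the next core.

**Definition 3.3 (Resolvable domain).** The *context graph* has all contexts as vertices. Each occurring \(k\)-step contributes an edge from its old context to its new one. For a component \(K\) of this graph, the *core graph* \(\mathcal G_{k,K}\) has all cores as vertices. Each occurring full \(k\)-step with both contexts in \(K\) contributes an edge from its old core to its new one, carrying the step's label.

Let \(r\) be the largest arity of a fluent predicate. The domain is *resolvable on* \(\mathcal I\) if all graphs \(\widehat{\mathcal G}_{0,K}\) and all graphs \(\mathcal G_{k,K}\) with \(1\le k\le r\) are resolvable.

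Without nullary fluents, the condition for \(k=0\) holds trivially.

### 3.2. Verification over a Variable Universe

**Theorem 3.4 (Classification).** *Let \(\mathcal D\) be a confined domain, for example any STRIPS domain.*

1. **(Sufficiency)** *If \(\mathcal D\) is resolvable on a family \(\mathcal I\), then it is verifiable on \(\mathcal I\).*
2. **(Exactness)** *\(L_{\mathcal D}\) is in C\*-RASP[Pos] if and only if \(\mathcal D\) is resolvable on the full family.*
3. **(Decidability)** *The condition in Statement 2 is decidable. For STRIPS with bounded predicate and schema arities, exponential time suffices.*

*Proof Sketch.* (Full proof in Appendices A and B.) Statement 1 is an induction on the number of objects in an atom. The core of a tuple changes only at actions that mention the whole tuple, and a match selects exactly these actions. Their labels are known by induction, and nested counts then evaluate the potentials.

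For Statement 2, any change of context can be replayed with fresh partners while the core stays fixed. Hence every path in a core graph comes from a plan. For a given program, we construct a plan prefix after which each comparison has a fixed outcome or is governed by a potential. The program then confuses two \(\approx\)-equivalent cores that a goal tells apart. ∎

The positive part of Theorem 3.6 of Sarrof et al. is a special case, and its two hypotheses may be mixed.

**Corollary 3.5.** *Let \(\mathcal D\) be a STRIPS domain and \(\mathcal I\) a family. Suppose that each fluent predicate is never added, or never deleted, or strict, meaning that every effect on it changes its atom whenever applied in a reachable state. Then \(\mathcal D\) is verifiable on \(\mathcal I\).*

*Proof.* Atoms of the first two kinds are constant on each component. The change in a strict atom is determined by the label, so its indicator is a potential in the first round. In \(\widehat{\mathcal G}_{0,K}\), this follows by summing along a word that induces \(g\). There the indicator of each second coordinate \(e\) is also a potential. One round thus separates all vertices of each component. ∎

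**Example 3.6.** The criterion is strictly more general than the corollary. Take unary predicates \(b,p,q\) and the following actions on one object.

| Action | Precondition | Effect |
|---|---|---|
| start₀ | \(\neg b,\neg p,\neg q\) | \(b\) |
| start₁ | \(\neg b,\neg p,\neg q\) | \(b,p,q\) |
| stop | \(b\) | \(\neg b,\neg p\) |
| clear | \(\neg b,\neg p,q\) | \(\neg q\) |

A plan can alternate real and redundant deletions of \(p\) indefinitely. Writing cores as bit strings \(bpq\), the only nontrivial component is \(\{000,100,111,001\}\). The potentials \(b\) and \(q\) separate its vertices, so the domain is verifiable on the full family.

### 3.3. Fixed versus Variable Universes

Let **Move** be the STRIPS domain whose only schema is \(\mathrm{move}(x,y)\), with precondition \(\mathrm{at}(x)\) and effects \(\neg\mathrm{at}(x),\mathrm{at}(y)\).

**Theorem 3.7 (Separation).** *For \(\mathcal D=\) Move, every \(L_{\mathcal D,O}\) is in C-RASP[Pos], but \(L_{\mathcal D}\) is not in C\*-RASP[Pos].*

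*Proof.* Fix \(O\), and consider the graph of all states with ground actions as labels. The number of true atoms never increases, so it is constant on a component. Within a component, \(\mathrm{move}(x,y)\) therefore changes both atoms if \(x\ne y\), and nothing if \(x=y\). Every atom's indicator is a potential, and the graph is resolvable. A C-RASP[Pos] program reads \(I\) by counts and ground actions by shifts. It tracks the state by Lemma A.1 and checks preconditions and goals against it.

Over a variable universe, take \(k=1\). The label \(\mathrm{move}(*_1,1)\) sends both \(\emptyset\) and \(\{\mathrm{at}(1)\}\) to \(\{\mathrm{at}(1)\}\), and \(\mathrm{move}(1,*_1)\) leads back to \(\emptyset\). This is a merge, so Theorem 3.4(2) applies. ∎

### 3.4. Limits of Decidability

**Theorem 3.8 (Undecidability).** *The following problems are undecidable.*

1. **(Conditional Effects)** *Given a domain with conditional effects and no deletes, is \(L_{\mathcal D}\) in C\*-RASP[Pos]?*
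2. **(Restricted Initial States)** *Given a STRIPS domain, is it verifiable on the family of all pairs \((O,\emptyset)\)?*

*Proof Sketch.* (Full proof in Appendix C.) For Statement 1, actions place Wang tiles and pass a bit from tile to tile. If the tiles cannot cover the plane, every bit can be traced to the initial state in boundedly many matches. Otherwise bits travel arbitrarily far, and no program recovers them. For Statement 2, a well-formed domain simulates a counter machine whose halting unlocks FlipFlop. ∎

## 4. Discussion

### 4.1. Implications

Resolvable domains fall under the length generalization guarantee that Sarrof et al. give for C\*-RASP. Their recommendation to make domains well-formed can therefore be relaxed: redundant effects are harmless when other counts reveal whether they changed anything.

State invariants matter once the universe grows. Move is resolvable on initial states with exactly one true atom, because the merge does not occur there. Dropping this invariant preserves verifiability for each fixed \(O\) and destroys it for variable \(O\).

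### 4.2. Related Work

The task, the language C\*-RASP and the use of matches to count effects are due to Sarrof et al. (2026). Kraus et al. (2026) use such counts in chains of thought that log value changes. Núñez-Molina et al. (2025) express propositional STRIPS verification with hard attention.

The closest work technically is that of Yang et al. (2026b), who decide whether a regular language is in C-RASP. Iterating bounded counters, and discarding unbounded ones in the converse, are their ideas. Lemma A.1 is a version of their positive direction, which we prove in the form we need. Our contributions are the reduction from an unbounded universe to core graphs, lower bounds against matches, and the separation and undecidability results.

Running an automaton for each object is a standard idea for data words (Bojańczyk et al., 2011). Machine simulations in planning are also classical (Erol et al., 1995). Yang et al. (2026a) prove undecidability results about given C-RASP programs, whereas Theorem 3.8 concerns whether a program exists.

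### 4.3. Limitations & Future Work

Like those of Sarrof et al., our lower bounds concern C\*-RASP. Their connection to failures of trained transformers is empirical, and we report no experiments. The positive results inherit an idealized learning model. On restricted families we prove only sufficiency. Theorem 3.8 excludes a decidable exact criterion for all families, but particular kinds of invariants may admit one.

## 5. Conclusion

For STRIPS and confined conditional effects, membership of plan verification in C\*-RASP[Pos] is decided by following at most \(r\) objects and solving linear systems. Growth of the universe creates obstructions that no fixed universe shows. With arbitrary conditional effects or restricted initial states, the question becomes undecidable.

## A. Proofs of Sufficiency and Decidability

### A.1. Tracking a Resolvable Graph

A *counting formula* is a Boolean combination of \(\top\) and linear inequalities in terms \(\#(F,\gamma)\), where \(F\) is an earlier counting formula and \(\gamma\) is a label. On a word \(w\), this term counts the factorizations \(w=w'\gamma w''\) in which \(w'\) satisfies \(F\).

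**Lemma A.1.** *Let \(v_0\) be a vertex of a resolvable graph. There are counting formulas \(\mathrm{At}_v\) such that, whenever \(w\) labels a path from \(v_0\), the word \(w\) satisfies \(\mathrm{At}_v\) exactly when that path ends at \(v\).*

*Proof.* We treat the components in topological order. Fix a component \(H\) and \(u\in H\). If \(u=v_0\), let \(\mathrm{Ent}_u=\top\). Otherwise let \(\mathrm{Ent}_u\) say that \(\#(\mathrm{At}_v,\gamma)\ge1\) for some edge \(v\xrightarrow{\gamma}u\) from an earlier component. Thus \(\mathrm{Ent}_u\) holds once the path has entered \(H\) at \(u\).

For each round of Definition 3.1 and each class \(E\) of that round, we build a formula \(F_{u,E}\) that implies \(\mathrm{Ent}_u\). On paths that entered at \(u\) and are still in \(H\), it will hold exactly when the endpoint \(v\) lies in \(E\). Initially, take \(F_{u,H}=\mathrm{Ent}_u\). If \(\varphi\) is a current potential with increments \(\omega(E,\gamma)\), then on such paths
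\[
\varphi(v)=\varphi(u)+\sum_{E,\gamma}\omega(E,\gamma)\,\#(F_{u,E},\gamma).
\]
The next class of \(v\) is determined by its current class and the values of a finite basis of potentials. This gives the formulas for the next round.

The last round has singleton classes. Put \(F_v=\bigvee_uF_{u,\{v\}}\). Let \(\mathrm{At}_v\) say that \(F_v\) holds and that \(\#(F_{v'},\gamma)=0\) for every edge \((v',\gamma)\) leaving \(H\). This formula is false before the path enters \(H\), correct while it is inside, and false after it leaves. ∎

### A.2. Proof of Theorem 3.4(1)

An *anchor* is the last token of an action or goal literal, and its *slots* are the corresponding argument positions. Its *state* is the state before that action, or the final state for a goal literal. An anchor is *sound* if all earlier actions were applicable.

**1. Basic routines.** Counts of separators identify the section. Shifts identify anchors and their names, and check that each name has the right number of arguments. Two nearby objects are equal exactly when
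\[
\#[j\le i,\ \mathrm{tok}(j)=\mathrm{tok}(i-\delta)\wedge\mathrm{tok}(j)=\mathrm{tok}(i-\delta')]\,\top\ \ge1 .
\]
We can therefore subtract the term \(j=i\) from any count and count over \(j<i\). The initial value of an atom over the slots is a match count, filtered to the ends of atoms of that predicate in the initial section. This also gives all static atoms over the slots.

We show by induction on \(k\) that, at every sound anchor, the program can compute the current value of each fluent atom on exactly \(k\) distinct objects from the slots. There are finitely many names, slot choices, equality patterns and starting vertices, so we may branch on all of them.

**2. Nullary atoms.** The context \(K\) is constant and known. The executed actions spell a word \(w\) that labels a path in \(\mathcal G_{0,K}\), and Step 1 computes its letters. Let \(n=|T|\). If \(n=0\), no action is ever applicable, so assume \(n\ge1\). Write \([y]\in T\) for the map induced by a word \(y\).

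Call time \(s\) a *cut* if \(w_1\cdots w_s\) has a nonempty suffix \(y\) of length at most \(n\) such that \([y]e=[y]\) for some \(e\in T\). Choose such an \(e=e_s\) as a function of the last \(n\) labels. The core \(v_s\) at a cut satisfies \(v_s\cdot e_s=v_s\).

Any \(n\) consecutive times contain a cut. Indeed, append one label to the corresponding factor of \(w\). Two of its \(n+1\) nonempty prefixes induce the same map, and the shorter one serves as \(y\).

Consecutive cuts \(s<s'\) give an edge of \(\widehat{\mathcal G}_{0,K}\) from \((v_s,e_s)\) to \((v_{s'},e_{s'})\). Its label \((e_s,[w_{s+1}\cdots w_{s'}],e_{s'})\) depends on the last \(2n\) labels, so shifts compute it. The vertex at the first cut is a function of the initial core and at most \(n\) labels. A count makes it available at all later positions.

Now evaluate the formulas of Lemma A.1 by counting over earlier cuts other than the first. This yields the core at the latest cut. Applying the fewer than \(n\) subsequent labels gives the current core. Before the first cut, we start from the initial core instead. For goals, we compute the final core at the separator after the plan and pass it on by a count.

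**3. Atoms on \(k\ge1\) objects.** We combine the core graphs into one graph \(\mathcal G_k\) on pairs \((K,t)\), where \(t\) is a core. Consider an occurring full step that takes core \(t\) to \(t'\), with old context in \(K_1\) and new context in \(K_2\). For each \(K_0\) from which \(K_1\) is reachable, including \(K_1\), add an edge \((K_0,t)\to(K_2,t')\) with the step's label.

This graph is deterministic by confinement. An edge on a cycle has \(K_0=K_1=K_2\). The components of \(\mathcal G_k\) are thus those of the graphs \(\mathcal G_{k,K}\), so \(\mathcal G_k\) is resolvable.

Fix a tuple \(\bar x\) of \(k\) distinct objects. By (F1), an action that omits a member of \(\bar x\) preserves its core. It moves the context along an edge of the context graph. The labels of the actions containing all of \(\bar x\) therefore spell a path in \(\mathcal G_k\) whose endpoint records the current core. The starting vertex is determined by the initial atoms over \(\bar x\). Each label consists of a schema, an equality pattern, static atoms and fluent atoms on fewer than \(k\) objects. It is computable at its anchor by induction.

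For each counting formula \(F\) and each choice of \(k\) slots, we build an operation that evaluates \(F\) on the earlier labels of the tuple in those slots. We proceed by induction on \(F\). The term \(\#(F',\gamma)\) becomes a sum, over schemas and slot choices at \(j\), of counts
\[
\#[j<i,\ \text{the chosen slots at } j \text{ match those at } i]\ P(j).
\]
The filter \(P(j)\) says that \(j\) is an anchor of that schema, that each chosen slot is the first one holding its object, that the label is \(\gamma\), and that \(F'\) holds for these slots at \(j\). Each relevant action is counted once. Lemma A.1 now gives the core of \(\bar x\), completing the induction.

**4. The verdict.** Accept if no anchor reports a violated precondition or goal literal. If the plan is executable, all anchors are sound and all reports are correct. Otherwise the first inapplicable action has a sound anchor and is reported. ∎

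### A.3. Proof of Theorem 3.4(3)

In the full family every step occurs, so the graphs can be enumerated and tested. With bounded arities, a step involves polynomially many atoms, and there are at most exponentially many steps. In STRIPS, a word acts separately on each nullary fluent by one of the nine partial maps on \(\{0,1\}\). Hence \(|T|\) is also at most exponential, and so is the size of every graph tested. ∎

## B. Proof of Necessity

### B.1. A Saturation Lemma

By splitting comparisons according to the values of their conditionals and shifts, we can write any program as a list of Boolean operations \(P_1,\dots,P_d\). Each is a symbol test, a Boolean combination or shift of earlier operations, or a comparison
\[
\sum_m\lambda_mN_m(i)\ge\lambda_0,\qquad N_m(i)=\#[j\le i,\ \chi_m(i,j)]\,P_{l_m}(j).\tag{1}
\]
Here each filter is an earlier operation, and \(\chi_m\) may be empty. Let \(\rho\ge1\) bound all offsets and all \(|\tau|\).

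Fix finite sets of named objects and wildcards. A *unit* \((J,y)\) consists of a finite set \(J\) of atoms that each contain a wildcard, called its *fragment*, and a nonempty string \(y\) of symbols, named objects and wildcards. A *block system* consists of:

- a strongly connected graph \(H\) with a base vertex \(v_0\), and finitely many extra *exit* labels;
- a set \(I_0\) of atoms and a string \(y_0\), both without wildcards;
- a nonempty word \(w_\gamma\) of units for each label \(\gamma\), including exits;
- a nonempty word \(p_v\) of units for each vertex \(v\), called its *pad*.

Edges with the same label must have the same source pad and the same target pad. The indicator of having a given pad is then a potential, so \(v\approx v'\) implies \(p_v=p_{v'}\). Unless specified, \(y_0\) is empty.

A *run* is a path from \(v_0\), possibly followed by one exit. Given an integer \(h\), the *block* of an edge \(v\xrightarrow{\gamma}v'\) is \(w_\gamma p_{v'}^h\), and the block of an exit is \(w_\gamma\). A run is encoded as \(\$\,I\,@\,y_0\,p_{v_0}^h\) followed by its blocks.

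A *realization* fixes \(I\) and replaces the wildcards by objects. For each fragment it provides a list, called the *pool*, of injective assignments of *private* objects to the wildcards. All assignments have disjoint ranges that avoid the named objects. The \(s\)-th unit in an encoding uses the \(s\)-th assignment in the pool of its fragment. The list \(I\) is the same for all runs. It consists of \(I_0\), the copy of each fragment under each assignment in its pool, and further copies whose private objects appear nowhere else.

**Lemma B.1 (Saturation).** *Fix a program, a block system and \(n\ge1\). There are an integer \(h\), a realization and a closed path \(u\) at \(v_0\) with the following property. On runs \(uz\) with \(1\le|z|\le n\), the values of \(P_1,\dots,P_d\) throughout the last block depend only on its label and the \(\approx\)-class of its source.*

*Proof.* We may assume \(n\ge|H|\), so that every edge and exit can end such a run.

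**1. Constants.** Let \(L\) bound the token length of all unit strings and fragments. Put \(\Delta=L+2\rho\) and \(h=(d+1)\Delta\). Let \(b\) bound the token length of blocks, and let \(\Lambda\) bound \(|\lambda_0|+\sum_m|\lambda_m|\) over all comparisons. Put \(B=\Lambda(h+b+2L)\).

We number positions relative to the last block, whose first token has offset \(1\). A *site* is a tuple \((l,E,\gamma,o)\), where \(E\) is an \(\approx\)-class, \(\gamma\) is an exit or a label leaving a vertex of \(E\), and \(o\) satisfies \(l\Delta-h<o\le\) the length of the block. The pair \((E,\gamma)\) determines the units covering the offsets above \(-h\). It therefore determines those tokens up to renaming of private objects.

List the sites in order of nondecreasing \(l\), and let there be \(R\) of them. Define
\[
n_R=n,\qquad n_{s-1}=n_s+4|H|(n_sB+1).
\]
None of these constants depends on the realization. We will use only runs of length at most \(n_0\).

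**2. The realization.** Name all objects by distinct multiples of \(\rho+1\), so that every test with \(\tau\ne0\) fails. List \(I_0\) first. Then, for each nonempty fragment, list many *candidate* copies, each preceded and followed by \(\rho\) filler copies. All copies list their atoms in the same order and have disjoint private objects.

Programs are causal, so their values on this list do not depend on the plan. Colour each candidate by the values of \(P_1,\dots,P_d\) on its tokens and the next \(\rho\) tokens. There are at most \(2^{d(L+\rho)}\) colours. With enough candidates, one colour class suffices for all runs of length at most \(n_0\), and we take it as the pool. For the empty fragment, any fresh assignments will do.

**3. The induction.** Call \((l,E,\gamma,o)\) *settled for* \((u,n')\) if \(P_l\) has the same value at offset \(o\) on all runs \(uz\), \(1\le|z|\le n'\), whose last block has label \(\gamma\) and source in \(E\). Such a site is also settled for \((u\zeta,n'-|\zeta|)\), for any closed path \(\zeta\) at \(v_0\).

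Starting from the empty path \(u_0\), we construct closed paths \(u_s\) such that the first \(s\) sites are settled for \((u_s,n_s)\). The path \(u_s\) extends \(u_{s-1}\) by at most \(n_{s-1}-n_s\) edges. Let \((l,E,\gamma,o)\) be site \(s\), and let \(i\) be the position at offset \(o\). For symbol tests, Boolean combinations and shifts, \(u_s=u_{s-1}\) works.

Suppose that \(P_l\) is a comparison (1). The site determines which of three kinds each count has.

*Void counts.* Some test has \(\tau\ne0\) or reads a non-object on the side of \(i\). The count is zero.

*Private counts.* The count is not void, and some test reads a private object \(x\) on the side of \(i\). This object appears only in one unit and in that unit's copy of its fragment. Each counted \(j\) lies at a fixed distance of at most \(\rho\) after an occurrence of \(x\), so the count is at most \(2L\).

If that occurrence is in the unit, then \(j\) and all tokens tested from \(j\) have offsets above \(o-\Delta\). Their equality pattern is determined, and the filter at \(j\) belongs to an earlier site. If the occurrence is in \(I\), then the filter is determined by the colour of the pool. The tested tokens lie in this copy or its fillers, whose private objects appear in no unit, so the outcomes of the tests are determined too. The count thus depends only on the site.

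*Public counts.* The count is not void, and every test, if there is any, reads a named object on the side of \(i\). The site determines these objects. The count is then the number of \(j\le i\) with a fixed property: the filter holds at \(j\), and specified named objects stand at specified offsets before \(j\).

For a prefix of an encoding, let \(Z\) be the sum of the numbers of positions with these fixed properties, weighted by the corresponding \(\lambda_m\). Since earlier sites are settled, the following holds for the \(n_{s-1}\) blocks after \(u_{s-1}\):

- the block of an edge changes \(Z\) by an integer \(\omega\), with \(|\omega|\le B\), that depends only on its label and the class of its source;
- at our site, the comparison reads \(Z+\beta\ge0\), where \(Z\) is taken just before the last block and \(\beta\) is a constant with \(|\beta|\le B\).

**4. Settling the comparison.** Suppose first that every closed path at \(v_0\) of length at most \(2|H|\) has \(\omega\)-weight zero. Let \(\varphi(v)\) be the weight of a fixed shortest path from \(v_0\) to \(v\). Given an edge \(v\to v'\), complete both resulting paths to \(v'\) by the same shortest return to \(v_0\). Both closed paths have weight zero, so the edge has weight \(\varphi(v')-\varphi(v)\). Thus \(\varphi\) is an \(\approx\)-potential and is constant on \(E\). Before a block with source \(v\), we have \(Z=Z(u_{s-1})+\varphi(v)\). The site is therefore settled with \(u_s=u_{s-1}\).

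Otherwise some closed path \(\zeta\) at \(v_0\) of length at most \(2|H|\) has nonzero weight. Put \(M=n_sB+1\). The values of \(Z\) after \(u_{s-1}\) and after \(u_{s-1}\zeta^{2M}\) differ by at least \(2M\). Choose as \(u_s\) one of these paths with \(|Z|\ge M\). Throughout the next \(n_s\) blocks, \(Z+\beta\) stays within \(n_sB\) of this value. Its sign is constant, and the site is settled.

The path \(u=u_R\) proves the lemma. ∎

### B.2. Changing the Context

We now work with the full family. The unit of a \(k\)-step \((S,a)\) is \((J,a)\), where \(J\) consists of the atoms of \(S\) that contain a wildcard. It acts on a state \(S'\) over \(X\) by applying \(a\) to \(S'\cup J\), if applicable, and restricting the result to \(X\).

A realization executes words of such units in exactly this way. Each private object appears in at most one action, so by (F1) the atoms containing it still have their initial values when that action is reached.

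**Lemma B.2 (Steering).** *Let \(k\ge1\), and let \(c,c'\) lie in a component \(K\) of the context graph. Some word of units leads from \(c\cup t\) to \(c'\cup t\) for every core \(t\). If \(K\) has an edge, the word can be chosen nonempty.*

*Proof.* For \(Y\subsetneq X\), we define a word \(\mathrm{replay}_Y(c,c')\). Take a path of steps from \(c\) to \(c'\). In each step \((S,a)\), restrict \(S\) to atoms over \(Y\cup\mathrm{obj}(a)\), rename the objects of \(\mathrm{obj}(a)\setminus Y\) to distinct wildcards, and take the resulting unit. All atoms over \(Y\) are context atoms. By (F1), the word is executable from any state that agrees with \(c\) on these atoms. It sets them as in \(c'\) and changes nothing else.

Next, for \(Z\subseteq X\), we construct \(\mathrm{steer}_Z(c,c')\) by induction on \(|Z|\), simultaneously for all \(c,c'\in K\). From any state that agrees with \(c\) on the atoms with \(\mathrm{obj}(q)\subsetneq Z\), it will set those atoms as in \(c'\) and change nothing else. List the proper subsets \(Y\) of \(Z\) by decreasing size, and concatenate the words
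\[
\mathrm{replay}_Y(c,c')\ \mathrm{steer}_Y(c',c).
\]
The word for \(Y\) requires the atoms over \(Y\) to agree with \(c\). Its net effect is confined to the atoms with \(\mathrm{obj}(q)=Y\), which it sets as in \(c'\). No earlier set in the list is a subset of \(Y\), so the requirement is met.

Static atoms agree throughout \(K\). Hence \(\mathrm{steer}_X(c,c')\) is the desired word. To make it nonempty, prepend \(\mathrm{replay}_\emptyset(c,c)\) along a nonempty closed path. ∎

### B.3. Proof of Theorem 3.4(2)

One direction is Statement 1. For the other, suppose that a program recognizes \(L_{\mathcal D}\), and that a component \(H\) of one of the graphs in Definition 3.3 has distinct vertices \(v\approx v'\).

For each label \(\gamma\) of the underlying core graph, fix a step \((S,a)\) with that label. Let its unit be \((J,a)\), and let its old and new contexts be \(c_\gamma\) and \(c'_\gamma\). We claim that this unit leads from \(c_\gamma\cup t\) to \(c'_\gamma\cup t'\) for *every* edge \(t\xrightarrow{\gamma}t'\).

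Let \((S',a)\) be a step that contributes this edge. The state \(c_\gamma\cup t\cup J\) agrees with \(S'\) over \(X\) and with \(S\) elsewhere, so \(a\) is applicable by (F2). It also agrees with \(S'\) on all static atoms. Confinement gives the claim.

We now build a block system on \(H\) with any base vertex \(v_0\).

- **Case \(k\ge1\).** Fix \(c_0\in K\), and let \(I_0=c_0\cup v_0\). Using Lemma B.2, let \(w_\gamma\) steer from \(c_0\) to \(c_\gamma\), apply the unit of \(\gamma\), and steer from \(c'_\gamma\) back to \(c_0\). Since \(H\) has an edge, so does \(K\). Use one nonempty word from \(c_0\) to \(c_0\) as the pad of every vertex.
- **Case \(k=0\).** For each element of \(T\), fix a nonempty label word inducing it, and replace the labels by their units. Use the word of \(g\) for the label \((e,g,e')\), and the word of \(e\) as the pad of \((t,e)\). Let \(I_0\) consist of the constant context and the core of \(v_0\).

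In both cases, every path encodes an executable plan that ends with the core of the path's endpoint. The cores of \(v\) and \(v'\) differ. For \(k=0\), this holds because the indicators of second coordinates are potentials, so \(v\) and \(v'\) share their second coordinate.

Choose an atom \(q\) in exactly one of the two cores, and add an exit with the unit \((\emptyset,\,@\,q\,@)\). Apply Lemma B.1 with \(n=|H|\). Continue \(u\) by a shortest path to \(v\), or to \(v'\), and then exit. The program gives the same verdict on both encodings, but exactly one belongs to \(L_{\mathcal D}\). This is a contradiction. ∎

## C. Proofs of Undecidability

### C.1. Proof of Theorem 3.8(1)

A Wang tile is a unit square with a colour on each side, and adjacent tiles must agree on their common side. It is undecidable whether a finite tile set tiles the plane (Berger, 1966). By compactness, it does so exactly when it tiles every finite square.

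**The domain.** For each colour, take binary *edge* predicates \(\mathrm{Hor}\) and \(\mathrm{Ver}\). Give each edge predicate its own binary *bit* predicate, so that every edge atom has a bit on the same arguments. Add a unary predicate \(\mathrm{used}\), and an action \(\mathrm{wait}\) without preconditions or effects.

Each tile has a schema \(\mathrm{put}(sw,se,nw,ne)\). Its *inputs* are \(\mathrm{Hor}(sw,se)\) and \(\mathrm{Ver}(sw,nw)\), in its south and west colours. Its *outputs* are \(\mathrm{Hor}(nw,ne)\) and \(\mathrm{Ver}(se,ne)\), in its north and east colours.

- The precondition requires both inputs to be true, and the outputs, their bits and \(\mathrm{used}(ne)\) to be false.
- The action always adds \(\mathrm{used}(ne)\).
- If the two input bits are equal, it adds both outputs. We then call it *coherent*, and call the common bit its *value*.
- If both input bits are true, it also adds both output bits.

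There are no deletes. We show that \(L_{\mathcal D}\) is in C\*-RASP[Pos] exactly when the tiles do not tile the plane.

**No tiling gives a program.** Suppose that no \(g\times g\) square can be tiled, and consider an executable plan from any initial state. Each object is the argument \(ne\) of at most one action, its *creator*.

If an input edge belongs to \(I\), no action has it as an output, so its bit retains its initial value. Otherwise the edge was added by the creator of its second argument. That action is coherent, and its value is the bit. We call it the south parent \(s(A)\) or west parent \(w(A)\) of the action \(A\) that reads the edge. Give \(A\) depth \(1\) if one of its inputs belongs to \(I\). Otherwise its depth is one more than the smaller depth of its parents.

If \(A\) has depth at least \(3\), then \(w(s(A))\) and \(s(w(A))\) both create the argument \(sw\) of \(A\), so they coincide. If \(A\) had depth above \(2g\), the actions \(w^i(s^j(A))\) for \(0\le i,j<g\) would all exist. By this commutation, their tiles would form a correctly coloured \(g\times g\) square. All depths are therefore at most \(2g\).

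Define operations \(V_m\) at the anchors of put actions, with \(V_0\) false. The *\(m\)-th estimate* of an input bit is its initial value if the edge belongs to \(I\). Otherwise it is \(V_{m-1}\) at the corresponding parent, obtained by a filtered match against earlier \(ne\) slots. Let \(V_m\) be the disjunction of the two \(m\)-th estimates.

By induction on \(m\), a coherent action satisfying \(V_m\) has value true, and the converse holds if its depth is at most \(m\). Thus \(V_{2g}\) is the value of every coherent action. The \((2g+1)\)-th estimates are consequently the correct input bits of every action in an executable prefix.

The program now knows which atoms each such action adds. An atom holds exactly when it is initial or was added earlier, which matches detect. We finish as in Step 4 of Appendix A.2.

**A tiling excludes every program.** Suppose that the plane can be tiled and that \(P_1,\dots,P_d\) recognizes \(L_{\mathcal D}\). Tile a square of side \(g>d(\rho+2)\), and use its grid points as wildcards. The cell \((i,j)\), for \(1\le i,j\le g\), has *level* \(\min(i,j)\). Let \(y\) place the tiles in order of level, and within a level in order of \(i+j\). Every cell then follows its south and west neighbours.

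Let \(J_0\) consist of the edges on the south and west boundaries. Let \(J_1\) consist of these edges and their bits. From \(J_b\), the plan \(y\) is executable and every action has value \(b\). Let \(q\) be an output bit of the last cell.

Take a block system with one vertex, \(I_0=\emptyset\) and the pad \((\emptyset,\mathrm{wait})\). For \(b\in\{0,1\}\), it has a loop \(b\) with unit \((J_b,y)\) and an exit \(b^\dagger\) with unit \((J_b,\ y\,@\,q\,@)\). Apply Lemma B.1 with \(n=2\). Write \(F_l(\gamma,o)\in\{0,1\}\) for the resulting value of \(P_l\) at offset \(o\) of a block labelled \(\gamma\). The labels \(b\) and \(b^\dagger\) draw on the same pool, so causality gives
\[
F_l(b,o)=F_l(b^\dagger,o)\qquad(o\le|y|).\tag{2}
\]

Give each token of \(y\) the level of its cell, and give the remaining tokens of a block level \(g\). Levels start at \(1\) and rise by at most one per token. Within a block, two occurrences of an object differ in level by at most one. Objects that also appear in \(I\) occur only at level \(1\).

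We claim that, at offsets \(o\) of level above \(l(\rho+2)\),
\[
F_l(0,o)=F_l(1,o)\quad\text{and}\quad F_l(0^\dagger,o)=F_l(1^\dagger,o).
\]
We use induction on \(l\). Symbol tests, Boolean combinations and shifts are immediate. For a comparison, evaluate its counts at offset \(o\) of the last block in the runs \(u\,0\,1\) and \(u\,1\,0\).

A count with nonempty \(\chi\) is zero in both runs, or reads objects at level above \((l-1)(\rho+2)+2\). These objects occur only in the last block, at levels above \((l-1)(\rho+2)\). The two last blocks have the same equality pattern, and by induction the filters agree at all matching positions. So the counts agree.

For a count with empty \(\chi\) and filter \(P_{l'}\), the common prefix cancels. The difference between the two runs is
\[
\sum_{o'}\bigl(F_{l'}(0,o')-F_{l'}(1,o')\bigr)-\sum_{o'\le o}\bigl(F_{l'}(0,o')-F_{l'}(1,o')\bigr).
\]
By induction, nonzero terms occur only at levels at most \(l'(\rho+2)\). These offsets precede \(o\) and lie within \(y\), so the difference is zero. By (2), the same argument applies to \(u\,0\,1^\dagger\) and \(u\,1\,0^\dagger\). This proves the claim.

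The last token has level \(g>d(\rho+2)\), so \(u\,0\,1^\dagger\) and \(u\,1\,0^\dagger\) receive the same verdict. The first encodes a valid plan, while the second misses its goal. This is a contradiction. ∎

### C.2. Proof of Theorem 3.8(2)

It is undecidable whether a deterministic two-counter machine halts from zero counters (Minsky, 1967). We may assume that every instruction changes the control state. Represent control states by nullary predicates, and use the following schemas.

- \(\mathrm{init}(x)\) requires \(\neg\mathrm{started}\). It adds \(\mathrm{started}\), the initial control state, and \(\mathrm{node}(x)\), \(\mathrm{zero}(x)\), \(\mathrm{last}(x)\), \(c_1(x)\), \(c_2(x)\).
- \(\mathrm{grow}(x,y)\) requires \(\mathrm{last}(x)\) and \(\neg\mathrm{node}(y)\). It deletes \(\mathrm{last}(x)\) and adds \(\mathrm{last}(y)\), \(\mathrm{node}(y)\), \(\mathrm{next}(x,y)\).
- Each branch of an instruction requires its control state and replaces it by the next one. An increment or decrement of counter \(i\) moves the marker \(c_i\) forward or backward along a next-edge. A zero branch requires \(c_i(x)\) and \(\mathrm{zero}(x)\).
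- \(\mathrm{set}\), \(\mathrm{reset}\) and \(\mathrm{wait}\) require the halting state. They respectively add a nullary atom \(f\), delete it, and do nothing.

From the empty state, the nodes form a simple path with one marker for each counter. The simulation is exact, and with enough objects it can run for any number of steps. Every effect of the first three kinds of action changes its atom.

If the machine does not halt, the last three actions are never applicable. Corollary 3.5 then gives verifiability.

If it halts, let \(y_0\) be a plan reaching the halting state, and take its objects as the named objects. Form a block system whose two vertices are the values of \(f\), with base vertex "false" and \(I_0=\emptyset\). Its labels are set and reset, its pad is wait, and its exit is \(@\,f\,@\). All fragments are empty, so its realizations have \(I=\emptyset\). The label set merges the two vertices. By Lemma B.1, every program gives the same verdict on a plan that achieves \(f\) and on one that does not.

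The domain is therefore verifiable on this family exactly when the machine does not halt. ∎
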